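# UPPER LEVEL SETS OF CONTINUOUS (C,C)-QUASICONCAVE FUNCTIONS WITH ANY NUMBER OF CRITERIA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quasiconcavity has several extensions to functions with values in $\Re^m$, ordered by a cone $C$. Luc's $C$-quasiconcavity [14] asks that all upper level sets be convex. The weaker $(C,C)$-quasiconcavity [5, 12] concerns only those segments whose endpoints have comparable values.

Cambini [4, Theorem 3.1] proved that for continuous functions with $m=2$ the two notions agree, and amount to the quasiconcavity of $d^Tf$ for the extreme vectors $d$ of the polar cone $C^+$. The link between Luc's notion and extreme vectors has since been established for general cones by Benoist, Borwein and Popovici [3]; see also [9]. The passage from $(C,C)$-quasiconcavity to the other two properties is false for $m=3$ [4, Example 3.1], and we know of no result that replaces it when $m\geq 3$.

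The purpose of this paper is to give such a result for every $m\ge2$ and every closed, convex, pointed cone with nonempty interior. We prove that, if $f$ is continuous and $(C,C)$-quasiconcave, then the sets

$$\{x: f(x)\in z+\operatorname{int}C\}\qquad\text{and}\qquad\{x: p^Tf(x)>t\},\quad p\in\operatorname{bd}C^+,$$

have zero reduced homology in all degrees $j\geq m-2$, whatever the number of variables. For $m=2$ this statement, applied to segments, is Cambini's theorem. For $m=3$ we show that every connected component of these sets is contractible. The bound $m-2$ is optimal for each cone. In fact, for each open set $W$ with $W+C\subseteq W$, we determine exactly the degrees in which $f^{-1}(W)$ can have nonzero reduced homology.

As a consequence, the functions $p^Tf$, $p\in\operatorname{bd}C^+$, satisfy a minimum principle on compact convex sets of dimension at least $m-1$. We prove a strict form of this principle for continuous $(C,C^{00})$-quasiconcave functions, which contains [4, Theorem 3.2]. We also derive the principle from the first order condition of [4, Theorem 3.3]. For this last result we assume a locally Lipschitz Jacobian, whereas differentiability is enough in [4] for $m=2$.

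Two of our tools are borrowed. The first is the contraction of the fibres of a map inside convex sets, familiar from approximate selections [6] and from the theory of Urysohn width [1, 2, 8]. The second is a quadratic perturbation of the kind used for real $q$-convex functions, which are defined by a maximum principle on affine subspaces; see [16, Lemma 2.3], where it is credited to Słodkowski.

## 2. Definitions and preliminary results

Throughout, $m\geq2$, $S\subseteq\Re^n$ is convex, and $C\subset\Re^m$ is a closed, convex, pointed cone with nonempty interior. As in [4], $C^0=C\setminus\{0\}$, $C^{00}=\operatorname{int}C$, and $C^+$ is the positive polar cone. We write $a\leq b$ if $b-a\in C$ and $a<b$ if $b-a\in C^{00}$. The vectors $a,b$ are *comparable* if $a\le b$ or $b\le a$. The relative interior and relative boundary of a convex set $K$ are denoted by $\operatorname{ri}K$ and $\operatorname{rbd}K$.

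A function $f:S\to\Re^m$ is called:

- *$C$-quasiconcave* if $\{x\in S: f(x)\geq z\}$ is convex for every $z\in\Re^m$;
- *$C^+$-quasiconcave* if $d^Tf$ is quasiconcave for each extreme vector $d$ of $C^+$;
- *$(C,C)$-quasiconcave* if $x\ne y$ and $f(x)\leq f(y)$ imply $f(x)\leq f(w)$ for all $w$ in the open segment $(x,y)$;
- *$(C,C^{00})$-quasiconcave* if $x\ne y$ and $f(x)\leq f(y)$ imply $f(x)<f(w)$ for all $w\in(x,y)$;
- *weakly $(C,C)$-quasiconcave* if it is differentiable and $f(x)\leq f(y)$ implies $J_f(x)(y-x)\in C$.

All these properties pass to convex subsets of $S$. A differentiable function whose values at distinct points are incomparable has the last three.

**Definition 2.1** A set $W\subseteq\Re^m$ is an *upper set* if $W+C\subseteq W$. An upper set $W$ has the *ray property* if for every $y\notin W$ there is $u\in C^0$ such that $y+su\notin W$ for all $s\geq0$.

Fix $e\in C^{00}$ and let $B=\{p\in C^+:p^Te=1\}$. This is a compact convex set of dimension $m-1$. We have $y\geq0$ if and only if $p^Ty\geq 0$ for all $p\in B$, and $y>0$ if and only if $p^Ty>0$ for all $p\in B$. For $u\in\operatorname{bd}C$, including $u=0$, put

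$$B_u=\{p\in B:p^Tu=0\}\neq\emptyset,\qquad \psi_u(y)=\max_{p\in B_u}p^Ty .$$

The function $\psi_u$ is sublinear and nondecreasing, and $a<b$ implies $\psi_u(a)<\psi_u(b)$. Moreover,

$$\psi_u(y+su+te)=\psi_u(y)+t\qquad\forall s,t\in\Re, \tag{2.1}$$

$$\psi_u(y)<0\ \Rightarrow\ y\leq su\ \text{ for some } s\geq0. \tag{2.2}$$

To check (2.2), observe that the compact sets $\{p\in B: s\,p^Tu\leq p^Ty\}$ decrease as $s\ge 0$ grows. A point common to all of them would satisfy $p^Tu=0$ and $p^Ty\geq0$, which is excluded. So one of them is empty, and then $y\le su$. By (2.1), $u$ and $e$ are linearly independent when $u\neq0$.

**Remark 2.1** The following open upper sets have the ray property.

i) The sets $\{y:\psi_u(y-a)>0\}$, where $a\in\Re^m$ and $0\neq u\in\operatorname{bd}C$. This follows from (2.1).

ii) The half-spaces $\{y:p^Ty>t\}$ with $0\ne p\in\operatorname{bd}C^+$, since $p^Tu=0$ for some $u\in C^0$. For $p\in\operatorname{int}C^+$ the property fails.

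iii) The sets $z+C^{00}$. If $y\notin z+C^{00}$, the minimum of $p^T(y-z)$ over $B$ is nonpositive. It is attained at an extreme point $p$ of $B$, which lies in $\operatorname{bd}C^+$. Any $u\in C^0$ with $p^Tu=0$ gives the required ray.

We denote by $\tilde H_j$, $j\geq 0$, reduced singular homology with integer coefficients, so that $\tilde H_j(\emptyset)=0$. Besides the Mayer–Vietoris sequence, we need the following fact, which is trivial for $k=0$ and otherwise follows from [10, Proposition 3.29]:

$$V\subseteq\Re^k\text{ open}\ \Rightarrow\ \tilde H_j(V)=0\quad\forall j\geq k. \tag{2.3}$$

## 3. Upper level sets in the multicriteria case

Two examples indicate what can be expected. The first shows that a level set of a single criterion may be any open subset of $\Re^{m-2}$. The second shows that the ray property matters already for two criteria.

**Example 3.1** Let $m\geq3$, $C=\Re^m_+$, and let $g:\Re^{m-2}\to\Re$ be any continuous function. The function

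$$f(x)=\Big(g(x),\,x_1,\dots,x_{m-2},\,-g(x)-\sum_i x_i\Big)$$

is injective and its components add up to zero. Its values at distinct points are thus incomparable, and it is $(C,C)$-quasiconcave. The set $\{f_1>0\}=\{g>0\}$ is an arbitrary open subset of $\Re^{m-2}$.

**Example 3.2** Let $C=\Re^2_+$ and $f(x)=(\exp x,\exp(-x))$, $x\in\Re$. Both components are quasiconcave, but $\{f_1+f_2>3\}$ is disconnected.

Our main result describes exactly what can happen.

**Theorem 3.1** Let $W$ be an open upper set with $\emptyset\neq W\neq\Re^m$, and let $j\geq0$ be an integer. The following statements are equivalent:

i) either $j\geq m-1$, or $j=m-2$ and $W$ has the ray property;

ii) $\tilde H_j(f^{-1}(W))=0$ for every $n$, every convex $S\subseteq\Re^n$ and every continuous $(C,C)$-quasiconcave $f:S\to\Re^m$;

iii) for every such $f$ and every compact convex $K\subseteq S$ of dimension $j+1$,
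$$f(\operatorname{rbd}K)\subseteq W\ \Rightarrow\ f(K)\subseteq W.$$

If i) fails, then iii) fails for a ball $K$ and a $C^\infty$ function $f:\Re^{j+1}\to\Re^m$ whose values at distinct points are incomparable.

*Proof* We begin with two preliminary results. In both, $f$ is continuous and $(C,C)$-quasiconcave, and $U$ is the preimage under $f$ of an arbitrary open upper set.

**(P1)** *If $T\subseteq U$ and any two values of $f$ on $T$ are comparable, then $\operatorname{conv}T\subseteq U$.*

Finitely many points of $T$ can be numbered so that $f(x_0)\leq\dots\leq f(x_r)$. It suffices to show that $f\geq f(x_0)$ on their convex hull, and we use induction on $r$, the case $r=0$ being trivial. A point $w$ of the hull lies on a segment $[x_0,y]$ with $y\in\operatorname{conv}\{x_1,\dots,x_r\}$. By induction $f(y)\geq f(x_1)\geq f(x_0)$, and hence $f(w)\geq f(x_0)$.

**(P2)** *Let $A\subseteq U$ be nonempty and compact. Let $h:A\to\Re^k$, $k\ge0$, be continuous, and suppose that $f(x)$ and $f(y)$ are comparable whenever $h(x)=h(y)$. Then there are an open set $V\subseteq\Re^k$ containing $h(A)$ and a continuous map $\sigma:V\to U$ such that $[x,\sigma(h(x))]\subseteq U$ for all $x\in A$.*

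For $\zeta\in h(A)$, the compact convex set $\operatorname{conv}h^{-1}(\zeta)$ lies in $U$ by (P1). Since $U$ is open in $S$, this set has a convex neighbourhood $O_\zeta\subseteq U$ that is open in $S$. The compact set $h(A\setminus O_\zeta)$ misses $\zeta$, so there is $r_\zeta>0$ such that

$$x\in A,\quad |h(x)-\zeta|<2r_\zeta\ \Rightarrow\ x\in O_\zeta. \tag{3.1}$$

Cover $h(A)$ by finitely many open balls with centres $\zeta_i\in h(A)$ and radii $r_i=r_{\zeta_i}$, and let $V$ be their union. Choose $x_i\in h^{-1}(\zeta_i)$ and set, for $\zeta\in V$,

$$\varphi_i(\zeta)=\max\{0,\,r_i-|\zeta-\zeta_i|\},\qquad \sigma(\zeta)=\frac{\sum_i\varphi_i(\zeta)x_i}{\sum_i\varphi_i(\zeta)} .$$

Given $\zeta\in V$, let $i$ be an index with the largest radius among those with $\varphi_i(\zeta)>0$. If $\varphi_l(\zeta)>0$, then $|\zeta_l-\zeta_i|<r_l+r_i\leq2r_i$, so $x_l\in O_{\zeta_i}$ by (3.1). Hence $\sigma(\zeta)\in O_{\zeta_i}\subseteq U$. If $\zeta=h(x)$ with $x\in A$, then (3.1) also gives $x\in O_{\zeta_i}$, and so $[x,\sigma(\zeta)]\subseteq O_{\zeta_i}$. This proves (P2).

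**i) ⇒ ii).** We proceed in four steps, writing $U=f^{-1}(W)$.

*Step 1: any open upper set $W$, and $j\geq m-1$.* Let $P:\Re^m\to\Re^{m-1}$ be linear with kernel $\Re e$. Vectors with the same image under $P$ are comparable. So (P2) applies to $h=Pf$ on any nonempty compact $A\subseteq U$. The inclusion $A\to U$ is homotopic, along segments, to $\sigma\circ h$, which factors through an open subset of $\Re^{m-1}$. By (2.3) it induces the zero map on $\tilde H_j$. Every cycle is carried by a compact set, so $\tilde H_j(U)=0$.

*Step 2: $W=\{y:\psi_u(y-a)>0\}$ with $0\ne u\in\operatorname{bd}C$, and $j=m-2$.* Put $g(x)=\psi_u(f(x)-a)$, so that $U=\{g>0\}$. Let $\alpha$ be a reduced $(m-2)$-cycle carried by a nonempty compact set $A_0\subseteq U$. Choose $t>0$ with $g>t$ on $A_0$, and let $K=\operatorname{conv}A_0$. If $g>t$ on $K$, then $\alpha$ bounds in $K\subseteq U$. Otherwise the compact set

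$$A=\{x\in K:g(x)=t\}\subseteq U$$

is nonempty. Let $Q:\Re^m\to\Re^{m-2}$ be linear, with kernel spanned by $u$ and $e$. If $x,y\in A$ and $Qf(x)=Qf(y)$, then $f(y)-f(x)=su+s'e$ for some $s,s'\in\Re$. Since $g(x)=g(y)$, (2.1) gives $s'=0$, so $f(x)$ and $f(y)$ are comparable. Apply (P2) to $h=Qf$ on $A$, obtaining $V\subseteq\Re^{m-2}$ and $\sigma$. The set

$$N=\{x\in K:\ Qf(x)\in V,\ [x,\sigma(Qf(x))]\subseteq U\}$$

is open in $K$ and contains $A$. The inclusion $N\to U$ is homotopic to a map that factors through $V$, so it induces zero on $\tilde H_{m-2}$.

As $K\setminus N$ is compact, there is $\delta\in(0,t)$ such that the sets

$$K_+=\{x\in K:g(x)>t-\delta\},\qquad K_-=\{x\in K:g(x)<t+\delta\}$$

satisfy $K_+\cap K_-\subseteq N$. They form an open cover of the convex set $K$, so the sequence

$$\tilde H_{m-2}(K_+\cap K_-)\to\tilde H_{m-2}(K_+)\oplus\tilde H_{m-2}(K_-)\to\tilde H_{m-2}(K)=0$$

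is exact. Thus $\alpha$ is homologous in $K_+\subseteq U$ to a cycle in $N$, and therefore bounds in $U$.

*Step 3: finite intersections of the sets of Step 2, and $j=m-2$.* Let $W_1,W_2$ be open upper sets whose preimages $U_1,U_2$ have $\tilde H_{m-2}=0$. If $U_1\cap U_2\ne\emptyset$, we have the exact sequence

$$\tilde H_{m-1}(U_1\cup U_2)\to\tilde H_{m-2}(U_1\cap U_2)\to\tilde H_{m-2}(U_1)\oplus\tilde H_{m-2}(U_2).$$

The first group vanishes by Step 1, because $W_1\cup W_2$ is an open upper set. Hence $\tilde H_{m-2}(U_1\cap U_2)=0$, which is also true if the intersection is empty. Induction covers any finite intersection.

*Step 4: $W$ has the ray property, and $j=m-2$.* Let $\alpha$ be a reduced $(m-2)$-cycle carried by a nonempty compact set $A_0\subseteq U$, and let $K=\operatorname{conv}A_0$. We may assume $K\not\subseteq U$. Choose $\varepsilon>0$ with $f(A_0)-2\varepsilon e\subseteq W$.

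For each $z\in f(K)\setminus W$ take $u=u(z)\in C^0$ as in Definition 2.1. Then $u\in\operatorname{bd}C$, since a ray with direction in $C^{00}$ enters every nonempty upper set. Put

$$W_z=\{y:\psi_u(y-z-\varepsilon e)>0\}.$$

We claim that $f(A_0)\subseteq W_z$. Indeed, if $y\in f(A_0)\setminus W_z$, then $\psi_u(y-2\varepsilon e-z)<0$. By (2.2), $y-2\varepsilon e\leq z+su$ for some $s\geq0$. This gives $z+su\in W$, contrary to the choice of $u$.

The open set $\{y:\psi_u(y-z-\varepsilon e)<0\}$ contains $z$ and misses $W_z$. Finitely many of these open sets cover the compact set $f(K)\setminus W$. The intersection $W'$ of the corresponding sets $W_z$ satisfies

$$A_0\subseteq K\cap f^{-1}(W')\subseteq U.$$

By Step 3, applied to the restriction of $f$ to $K$, the cycle $\alpha$ bounds in the middle set, and hence in $U$.

**ii) ⇒ iii).** Suppose that $K\cap f^{-1}(W)$ contains $\operatorname{rbd}K$ and misses a point $w\in\operatorname{ri}K$. Radial projection from $w$ retracts this set onto $\operatorname{rbd}K$, which is homeomorphic to the $j$-sphere. So $\tilde H_j(K\cap f^{-1}(W))\neq0$, which contradicts ii) for the restriction of $f$ to $K$.

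**iii) ⇒ i).** Assuming that i) fails, we construct the function described in the last assertion of the theorem. Let $E$ be the hyperplane orthogonal to a vector of $\operatorname{int}C^+$, so that $E\cap C=\{0\}$. Put $\tau(v)=\psi_0(-v)$. Then $\tau$ is sublinear and

$$v+se\in C\iff s\geq\tau(v). \tag{3.2}$$

In particular $\tau>0$ on $E\setminus\{0\}$. We claim that there are a point $a\notin W$, a subspace $E'\subseteq E$ of dimension $j+1$, and numbers $\theta\in(0,1)$, $\rho>0$, such that

$$a+v+\theta\tau(v)e\in W\qquad\forall v\in E',\ |v|=\rho. \tag{3.3}$$

Suppose first that $j=m-2$, and let $a\notin W$ be a point at which the ray property fails. The sets

$$\{v\in E:\ |v|=1,\ a+s(v+\tau(v)e)\in W\},\qquad s>0,$$

are open in the unit sphere of $E$. Since $v+\tau(v)e\in C^0$, they increase with $s$ and cover the sphere. One of them, say for $s=\rho$, is therefore the whole sphere. By compactness, (3.3) holds with $E'=E$ and $\theta$ close to $1$.

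Suppose now that $j\leq m-3$. Take $b\in W$, let $a$ be a point outside $W$ nearest to $b$, and put $\nu=b-a\ne0$. For $c\in C$ and $s>0$ we have $a-sc\notin W$, so $|\nu+sc|\geq|\nu|$. It follows that $\nu\in C^+$ and $\nu^Te>0$. Choose $E'\subseteq E\cap\nu^\perp$ of dimension $j+1\le m-2$, and $\theta=1/2$. For $v\in E'$,

$$|a+v+\theta\tau(v)e-b|^2=|\nu|^2-\tau(v)\,\nu^Te+O(|v|^2).$$

On $E$ the function $\tau$ is bounded below by a positive multiple of the norm. So the right side is less than $|\nu|^2$ for small $v\ne0$, and (3.3) holds for small $\rho$.

In either case, convolve $\theta\tau$ on $E'$ with a smooth probability density of small support, and subtract the value at $0$. We obtain a $C^\infty$ function $\varphi$, uniformly as close to $\theta\tau$ as we wish, with $\varphi(0)=0$. Sublinearity of $\tau$ gives

$$\varphi(v)-\varphi(v')\leq\theta\tau(v-v')<\tau(v-v')\qquad\text{for } v\neq v'.$$

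By (3.2), the function $f(v)=a+v+\varphi(v)e$ has incomparable values at distinct points of $E'$. By (3.3) it maps the sphere $|v|=\rho$ into $W$, while $f(0)=a\notin W$. ❑

**Remark 3.1** By Remark 2.1, if $f$ is continuous and $(C,C)$-quasiconcave, the sets $\{f>z\}$ and $\{p^Tf>t\}$, $p\in\operatorname{bd}C^+$, have $\tilde H_j=0$ for all $j\geq m-2$. If $G:\Re^m\to\Re$ is any continuous nondecreasing function, the sets $\{G\circ f>t\}$ have $\tilde H_j=0$ for all $j\geq m-1$.

**Remark 3.2** For $j=0$, statement iii) says that $f^{-1}(W)$ is convex. When $m=2$ we may take $W=\{y:d^Ty>t\}$, with $d$ an extreme vector of $C^+$, and conclude that $f$ is $C^+$-quasiconcave. This is the nontrivial implication of [4, Theorem 3.1]. When $m\geq3$, the choice $W=C^{00}$ shows that, for every cone, some smooth $(C,C)$-quasiconcave function is not $C$-quasiconcave. For $m\geq3$ the vanishing in Remark 3.1 is only a necessary condition for $(C,C)$-quasiconcavity, since it holds for every continuous function of one variable.

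With two or three criteria, the homotopy type can be determined as well.

**Theorem 3.2** Let $W$ be an open upper set with $\emptyset\neq W\neq\Re^m$. The following statements are equivalent:

i) either $m=2$, or $m=3$ and $W$ has the ray property;

ii) for every continuous $(C,C)$-quasiconcave function $f$ on a convex subset of any $\Re^n$, each connected component of $f^{-1}(W)$ is contractible.

*Proof* The implication ii) ⇒ i) follows from Theorem 3.1 with $j=1$.

Assume i), and put $U=f^{-1}(W)$. By Theorem 3.1, $\tilde H_j(U)=0$ for all $j\geq1$. The components of $U$ are open in the convex set $S$. They are thus path connected absolute neighbourhood retracts, and have the homotopy type of CW complexes [11, 15]. By the theorems of Hurewicz and Whitehead [10], it suffices to show that every loop $\gamma$ in $U$ is null-homotopic.

Let $K$ be the convex hull of the image of $\gamma$. Choose $\varepsilon>0$ such that $\gamma$ lies in

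$$U'=K\cap f^{-1}(W+\varepsilon e).$$

If $y\in\operatorname{cl}W$, then the neighbourhood $y+\varepsilon e-C^{00}$ of $y$ meets $W$, so $y+\varepsilon e\in W$. Hence $A=\operatorname{cl}U'$ is a compact subset of $U$. By Step 1 of the previous proof, the inclusion $A\to U$ is homotopic to $\sigma\circ h$, where $h:A\to V$ and $V$ is open in $\Re$ or in $\Re^2$.

The ray property is invariant under translations, so Theorem 3.1 gives $\tilde H_1(U')=0$. The group $\pi_1(U',\gamma(0))$ is therefore equal to its commutator subgroup, and so is its image in $\pi_1(V,h(\gamma(0)))$. On the other hand, fundamental groups of open subsets of the line or of the plane are free, and subgroups of free groups are free. The image is consequently trivial. So $h\circ\gamma$ is null-homotopic in $V$, and $\gamma$ is null-homotopic in $U$. ❑

## 4. Minimum principles in the multicriteria case

A scalar function is quasiconcave when its minimum on each segment is attained at an endpoint. With $m$ criteria, segments have to be replaced by convex sets of higher dimension. For $u\in\operatorname{bd}C$ put

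$$k(u)=m-1\ \text{ if } u\neq0,\qquad k(0)=m.$$

**Theorem 4.1** Let $f:S\to\Re^m$ be continuous and $(C,C)$-quasiconcave. Let $u\in\operatorname{bd}C$, let $K\subseteq S$ be compact and convex with $\dim K\geq k(u)$, and let $w\in\operatorname{ri}K$. Then there is $x\in\operatorname{rbd}K$ such that

$$p^Tf(x)\leq p^Tf(w)\qquad\forall p\in B_u. \tag{4.1}$$

*Proof* The relative boundary of a section of $K$ by an affine subspace through $w$ lies in $\operatorname{rbd}K$. We may therefore assume that $\dim K=k(u)$. The open upper set $W=\{y:\psi_u(y-f(w))>0\}$ does not contain $f(w)$, and it has the ray property if $u\neq0$. Theorem 3.1 with $j=k(u)-1$ gives $x\in\operatorname{rbd}K$ with $f(x)\notin W$, which is (4.1). ❑

**Remark 4.1** For $u=0$, (4.1) means $f(x)\leq f(w)$. For $C=\Re^m_+$ and $u$ a coordinate vector, it compares $m-1$ prescribed criteria at the same point $x$. Every nonzero $p\in\operatorname{bd}C^+$ has a positive multiple in some $B_u$ with $u\neq0$. By induction on the faces, the minimum of such a function $p^Tf$ over a polytope in $S$ is attained on a face of dimension at most $m-2$.

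For $(C,C^{00})$-quasiconcave functions the inequalities become strict.

**Theorem 4.2** Let $f:S\to\Re^m$ be continuous and $(C,C^{00})$-quasiconcave, and let $u$, $K$, $w$ be as in Theorem 4.1. Then there is $x\in\operatorname{rbd}K$ such that

$$p^Tf(x)<p^Tf(w)\qquad\forall p\in B_u.$$

*Proof* We first recall an observation from the classical proof of invariance of domain [7, §4].

**(P3)** *Let $D\subset\Re^k$, $k\ge1$, be an open ball with centre $w$, and let $F:\operatorname{cl}D\to\Re^k$ be continuous. Suppose that $F(x)\neq F(y)$ whenever $x\neq y$ and $w\in[x,y]$. Then the Brouwer degree $\deg(F,D,F(w))$ is odd. In particular, $F(D)$ is a neighbourhood of $F(w)$.*

Indeed, the homotopy $F(w+v)-F(w-\lambda v)$, $0\leq\lambda\leq1$, has no zero with $w+v\in\operatorname{bd}D$. For $\lambda=1$ it is an odd function of $v$, and so it has odd degree by Borsuk's theorem.

We turn to the theorem. As before we may assume that $\dim K=k=k(u)$, and we identify the affine hull of $K$ with $\Re^k$. Put $g(x)=\psi_u(f(x)-f(w))$ and suppose, by contradiction, that $g\geq0$ on $\operatorname{bd}K$. Theorem 4.1, applied at each interior point, gives $g\geq0$ on $K$. The set $Z=\{z\in\operatorname{int}K:g(z)=0\}$ contains $w$, and the following statements hold.

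a) *If $x,y\in K$ are distinct and $(x,y)$ contains a point $z\in Z$, then $f(x)$ and $f(y)$ are incomparable.* Otherwise, say $f(x)\leq f(y)$. Then $f(x)<f(z)$, and so $g(x)<0$.

b) *If $z\in Z$ and $y\in K\setminus\{z\}$, then $f(z)\not\leq f(y)$.* Otherwise $y'=(y+z)/2$ satisfies $f(z)<f(y')$. For small $s>0$ the point $x=z-s(y-z)$ lies in $K$ and satisfies $f(x)<f(y')$, contrary to a).

c) *If $x\in\operatorname{int}K\setminus\{w\}$, then $f(x)\not\leq f(w)$.* Otherwise $g(x)\leq0$, so $x\in Z$, contrary to b).

Thus $f(x)$ and $f(y)$ are incomparable whenever $x,y\in\operatorname{int}K$ are distinct and $w\in[x,y]$. Let $P:\Re^m\to\Re^k$ be linear with kernel $\Re u$. Then $F=Pf$ satisfies the hypothesis of (P3) on a small ball centred at $w$. For small $\varepsilon>0$ there is therefore $x\in K$ with $Pf(x)=P(f(w)-\varepsilon e)$. By (2.1), $g(x)=-\varepsilon$, a contradiction. ❑

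When $m=2$ and $u$ spans an edge of $C$, Theorem 4.2 says that $d^Tf$ is strictly quasiconcave for the extreme vector $d$ of $C^+$ orthogonal to $u$. This recovers [4, Theorem 3.2].

For $m>2$, weakly $(C,C)$-quasiconcave functions need not be $(C,C)$-quasiconcave [4, 5]. Under a mild regularity assumption they nevertheless obey the same minimum principle.

**Theorem 4.3** Let $f$ be differentiable, with locally Lipschitz Jacobian, on an open set containing $S$, and let it be weakly $(C,C)$-quasiconcave on $S$. Let $u$, $K$, $w$ be as in Theorem 4.1. Then (4.1) holds for some $x\in\operatorname{rbd}K$.

*Proof* Again we assume that $\dim K=k=k(u)$ and identify the affine hull of $K$ with $\Re^k$. Suppose that (4.1) fails at every $x\in\operatorname{bd}K$. By compactness there are $p_1,\dots,p_r\in B_u$ and $\eta>0$ such that

$$\max_i p_i^T(f(x)-f(w))\geq\eta\qquad\forall x\in\operatorname{bd}K.$$

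Choose $L>0$ and $t$ with $r<t<\exp(L\eta)$, and put

$$G(y)=\sum_{i=1}^r\exp\big(L\,p_i^T(y-f(w))\big),\qquad g=G\circ f,\qquad\Omega=\{x\in K:g(x)<t\}.$$

The gradient of $G$ lies in $C^+$, so $G$ is nondecreasing, and $G$ is invariant under translations along $u$. We have $g(w)=r<t$, and $g>t$ on $\operatorname{bd}K$. Hence $\Omega$ is a nonempty open set, $\operatorname{cl}\Omega\subset\operatorname{int}K$, and $g=t$ on $\operatorname{bd}\Omega$.

*Step 1: there are no $x,y\in\operatorname{cl}\Omega$ with $f(x)<f(y)$.* Suppose that there are. Put $x_s=x+s(x-y)$, and let $s_1>0$ be such that $x_{s_1}\in\operatorname{bd}K$. Let $s_0$ be the supremum of those $s\in[0,s_1]$ for which $f(x_{s'})<f(y)$ for all $s'\in[0,s]$.

For $0\le s<s_0$ we have $J_f(x_s)(y-x_s)\in C$. As $y-x_s=-(1+s)(x-y)$, the derivative of $s\mapsto f(x_s)$ lies in $-C$. Hence $f(x_{s_0})\leq f(x)<f(y)$, and continuity forces $s_0=s_1$. But then $g(x_{s_1})\leq g(y)\leq t$, which is impossible on $\operatorname{bd}K$.

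Now let $P:\Re^m\to\Re^k$ be linear with kernel $\Re e$, and put $F=Pf$. If $x,y\in\operatorname{cl}\Omega$ and $F(x)=F(y)$, then $f(x)=f(y)$ by Step 1. The first order condition and the chain rule then give

$$g(x)=g(y),\qquad\nabla g(x)^T(y-x)\geq0,\qquad\nabla g(y)^T(x-y)\geq0. \tag{4.2}$$

*Step 2: there is $x_0\in\Omega$ such that $\deg(F,\Omega,F(x_0))$ is odd.* Choose $\varepsilon>0$ so small that, whenever $b\in\Re^k$ and $|b|<\varepsilon$, every minimizer of $g(x)-\varepsilon|x|^2-b^Tx$ over $K$ lies in $\Omega$. Such a minimizer satisfies $\nabla g(x)-2\varepsilon x=b$.

The map $x\mapsto\nabla g(x)-2\varepsilon x$ is locally Lipschitz on $\Omega$. By Rademacher's theorem it is differentiable outside a null set, and it maps that set to a null set. We can therefore choose $b$ so that $\nabla g$ is differentiable at a minimizer $x_0$. Let $H$ be its derivative there. Minimality gives

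$$g(y)\geq g(x_0)+\nabla g(x_0)^T(y-x_0)+\varepsilon|y-x_0|^2\qquad\forall y\in K, \tag{4.3}$$

and consequently $v^THv\geq2\varepsilon|v|^2$ for all $v$.

By (4.2) and (4.3), $x_0$ is the only point of $\operatorname{cl}\Omega$ at which $F$ takes the value $F(x_0)$. Next, let $x\neq y$ with $x_0\in[x,y]$. Since $|x-x_0|+|y-x_0|=|y-x|$, we have

$$(\nabla g(y)-\nabla g(x))^T(y-x)=(y-x)^TH(y-x)+o(|y-x|^2).$$

This is positive when $x$ and $y$ are close to $x_0$, and then (4.2) shows that $F(x)\neq F(y)$. The assertion follows from (P3) and the excision property of the degree.

*Step 3: the same degree is zero.* If $u=0$, then $k=m$ and $F$ takes its values in a hyperplane of $\Re^k$, so the degree is zero.

Let $u\neq0$, so that $Pu\neq0$. We show that the half-line $\{F(x_0)+sPu:s\geq0\}$ misses $F(\operatorname{bd}\Omega)$. Otherwise

$$f(x)=f(x_0)+su+s'e$$

for some $x\in\operatorname{bd}\Omega$, $s\geq0$ and $s'\in\Re$. If $s'>0$, then $f(x_0)<f(x)$, contrary to Step 1. If $s'\leq0$, then $g(x)\leq g(x_0)<t$, contrary to $x\in\operatorname{bd}\Omega$. The degree is therefore constant along the half-line. Since $F(\Omega)$ is bounded, it is zero.

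Steps 2 and 3 contradict each other, and the theorem follows. ❑

**Remark 4.2** For no cone $C$ and no $u\in\operatorname{bd}C$ can $k(u)$ be replaced by a smaller positive integer in Theorems 4.1, 4.2 or 4.3. Take $W=\{y:\psi_u(y)>0\}$ and $0\le j\leq k(u)-2$. For $u=0$ the set $W$ is the complement of $-C$, for which the ray property fails at the origin. Thus statement i) of Theorem 3.1 fails in all cases. The function given by that theorem satisfies the assumptions on $f$ of all three theorems. Yet $\psi_u\circ f$ is positive on the boundary of a $(j+1)$-dimensional ball and nonpositive at its centre, which excludes (4.1).
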